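\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sys}{\mathscr{P}}
\newcommand{\gr}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spec}[1]{\sigma\{#1\}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf\Large An Elementary Proof of the Output-Feedback Synchronizability
Conditions for Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia and Scardovi determined when $N\ge2$ identical linear time-invariant systems
can be synchronized by a common static output gain over some directed graph with
real, possibly negative, weights. For even $N$ the condition is output-feedback
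stabilizability. For odd $N$ it is stabilizability by a complex multiple of a
real output gain, which can be expressed through detectability and a Lyapunov
equation. This paper gives a short proof of their theorem. Necessity follows from
one eigenvector and sufficiency from an explicit graph, with no triangularization
of the network and no Kalman decomposition. Only the easy half of the spectral
synchronization criterion is needed. The other half is proved separately, again
from one eigenvector.
\end{abstract}

\section{Introduction}

Synchronization is the agreement of dynamical units through their interaction,
and it underlies models of coupled oscillators as well as the control of vehicle
formations \cite{pecora,fax}. When the units measure only relative outputs, the
first question is whether any static coupling can bring them to agree.

Let $\sys=(A,B,C)$ be a real linear time-invariant system, and let $\sys^N$ stand
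for $N\ge2$ copies of it,
\begin{equation}\label{eq:sys}
\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad j=1,\dots,N,
\end{equation}
with $x_j\in\RR^n$, $u_j\in\RR^m$ and $y_j\in\RR^q$. The copies interact through
\begin{equation}\label{eq:coupling}
u_j=K\sum_{k\ne j}\sigma_{j,k}(y_k-y_j).
\end{equation}
The task is to decide whether a gain $K\in\RR^{m\times q}$ and weights
$\sigma_{j,k}\in\RR$ can be chosen so that all the differences $x_j-x_k$ tend to
zero.

For a given gain and given weights, the standard test is the
\emph{synchronization criterion}: $A-sBKC$ must be Hurwitz for each eigenvalue
$s$ of the interconnection matrix, one zero eigenvalue excepted. Its modal idea
is that of the master stability function \cite{pecora}. In \cite{fax} it is
obtained from a Schur triangularization, and in \cite{li} it is expressed through
a region of the complex plane. Later treatments such as \cite{wu} also
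triangularize. For the existence question with nonnegative weights,
stabilizability and detectability were shown to be necessary in \cite{ma}.

Xia and Scardovi \cite[Theorems 3 and 4]{xia} settled the existence question for
real weights. If $N$ is even, synchronization is possible exactly when $\sys$ is
output-feedback stabilizable. If $N$ is odd, it is possible exactly when $\sys$
satisfies a complex counterpart of the conditions in \cite{kucera}. Their proof,
the only one we know of, first establishes the criterion by an orthogonal
reduction and a Jordan decomposition. It then constructs an interconnection matrix
with a prescribed spectrum, and concludes with the Kalman decomposition and a
Lyapunov lemma. Using the Schur form instead of the Jordan form leaves this
structure unchanged.

We prove the same characterization, with no added assumption, by observing that
the existence question does not require decomposing a general network. A single
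mode gives the necessary condition. For sufficiency we choose the graph, and we
take a leader whose followers act alone or in independent pairs. Each pair carries
the real and imaginary parts of one complex closed loop, so convergence can be
read from the equations without computing any spectrum. The parity observation
and the representation of a complex gain by a real $2\times2$ block come from
\cite{xia}, and the eigenvector arguments for detectability and the Lyapunov
equation are classical \cite{hautus,wonham}. The contribution is the shorter
route between them.

Section~\ref{sec:pre} fixes the notation and states the two textbook facts that
we use. Section~\ref{sec:ofs} contains the whole proof of the characterization.
Section~\ref{sec:crit} recovers the criterion \cite[Theorem 1]{xia} as well, also
without triangularization. The results of \cite{xia} on minimal subsystems and
Nyquist plots are neither used nor revisited.

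\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Transposition and conjugate transposition are written $(\cdot)^T$ and
$(\cdot)^*$, the Euclidean norm is $\|\cdot\|$, and $i$ is the imaginary unit.
The standard basis of $\CC^N$ is $e_1,\dots,e_N$, and $\one=e_1+\dots+e_N$. A
linear map $F$ of a finite-dimensional complex space is \emph{Hurwitz} if its
spectrum $\spec{F}$ lies in the open left half-plane. When the gain $K$ is
understood, we write
\[
A_s:=A-sBKC,\qquad s\in\CC.
\]
Apart from the existence of eigenvalues, we rely on two facts.
\begin{itemize}
\item $F$ is Hurwitz if and only if $e^{Ft}\to0$ as $t\to\infty$.
\item (Hautus test \cite{hautus}.) The pair $(A,C)$ is detectable if and only if
$Av=\mu v$, $Cv=0$, $v\ne0$ imply $\re\mu<0$. The pair $(A,B)$ is stabilizable if
and only if $v^*A=\mu v^*$, $v^*B=0$, $v\ne0$ imply $\re\mu<0$.
\end{itemize}

\subsection{Graph theory}

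A \emph{graph} $\gr$ on $\{1,\dots,N\}$ is any choice of real weights
$\sigma_{j,k}$, $j\ne k$. Its \emph{interconnection matrix} $L$ has off-diagonal
entries $-\sigma_{j,k}$ and zero row sums. Put
\[
W:=\{w\in\CC^N \mid \one^Tw=0\}.
\]
Since $L\one=0$, the matrix $L^T$ maps $\CC^N$ into $W$. Let $M:W\to W$ be its
restriction. In the basis $e_j-e_N$, $j<N$, the map $M$ is given by a real matrix
of order $N-1$.

The eigenvalues of $M$ are those of $L$ with one zero removed, because $L^T$
induces the zero map on $\CC^N/W$. They are also those of the reduced
interconnection matrix $\tilde L=QLQ^T$ of \cite{xia}: the columns of $Q^T$ form a
real orthonormal basis of $W$, in which $M$ has the matrix $\tilde L^T$.

\section{Synchronizability}\label{sec:ofs}

\begin{definition}[\cite{xia}]
The network $(\sys^N,K,\gr)$ \emph{synchronizes} if $x_j(t)-x_k(t)\to0$ for all
$j,k$ along every solution of \eqref{eq:sys}, \eqref{eq:coupling}. If this happens
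for some real $K$ and some $\gr$, then $\sys^N$ is \emph{output-feedback
synchronizable} (OFS).
\end{definition}

With the states arranged as the columns of $X=[x_1\ \cdots\ x_N]$, the network
equations read
\begin{equation}\label{eq:X}
\dot X=AX-BKCXL^T.
\end{equation}
Since $X(e_j-e_N)=x_j-x_N$, synchronization means that $X(t)w\to0$ for every
$w\in W$ and every real $X(0)$.

\begin{lemma}\label{lem:mode}
If $(\sys^N,K,\gr)$ synchronizes and $s\in\spec{M}$, then $A_s$ is Hurwitz.
\end{lemma}

\begin{proof}
Take $w\in W$ with $L^Tw=sw$, scaled so that some entry $w_k$ equals $1$. The
vector $z=Xw$ tends to zero, and $\dot z=A_sz$ by \eqref{eq:X}. Starting system
$k$ at any $v\in\RR^n$ and the others at zero gives $z(0)=v$. Hence
$e^{A_st}\to0$.
\end{proof}

The first theorem is \cite[Theorem 3 and Lemma 1]{xia}.

\begin{theorem}\label{thm:parity}
Let $N\ge2$.
\begin{enumerate}
\item[a)] For even $N$, the collection $\sys^N$ is OFS exactly when $A-BKC$ is
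Hurwitz for some real $K$, that is, when $\sys$ is output-feedback stabilizable.
\item[b)] For odd $N$, the collection $\sys^N$ is OFS exactly when $A-sBKC$ is
Hurwitz for some real $K$ and some $s\in\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Necessity) Apply Lemma~\ref{lem:mode} to one eigenvalue $s$ of $M$. If $N$ is
even, $M$ has a real matrix of odd order, so $s$ can be taken real. Then $sK$ is a
real stabilizing gain.

(Sufficiency) Make system $N$ the leader by setting $u_N=0$. In case a), put
$u_j=K(y_N-y_j)$ for $j<N$. Each $z=x_j-x_N$ satisfies $\dot z=(A-BKC)z$ and so
tends to zero.

In case b), split the $N-1$ followers into pairs. For each pair $(j,k)$ define the
complex vector $z$ and the real inputs $u_j,u_k$ by
\[
z=(x_j-x_N)+i(x_k-x_N),\qquad u_j+iu_k=-sKCz.
\]
Writing $s=a+ib$ and separating real and imaginary parts shows that these inputs
have the form \eqref{eq:coupling}, with
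\begin{equation}\label{eq:weights}
\sigma_{j,k}=b,\qquad \sigma_{k,j}=-b,\qquad
\sigma_{j,N}=a-b,\qquad \sigma_{k,N}=a+b
\end{equation}
for each pair and all other weights zero. Now $\dot z=Az+B(u_j+iu_k)=A_sz$. Thus
$z$ tends to zero, and so do its real and imaginary parts $x_j-x_N$ and $x_k-x_N$.
\end{proof}

In particular, output-feedback stabilizability suffices for every $N$. For odd $N$
it is not necessary. The examples of this in \cite{xia} rely on plotted regions;
the following one can be checked by hand.

\begin{example}
Let
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\1&3&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}0&3&3\end{bmatrix}.
\]
The characteristic polynomial of $A-sBC$ is
$\lambda^3+3s\lambda^2+3(s-1)\lambda-1$. For real $s$ it is negative at
$\lambda=0$ and therefore has a positive root. For $s=e^{i\pi/3}$ we have
$s^2=s-1$ and $s^3=-1$, so it equals $(\lambda+s)^3$, whose roots have real part
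$-1/2$. Hence $\sys^N$ is OFS precisely when $N$ is odd.
\end{example}

It remains to put condition b) in the form given in \cite[Theorem 4]{xia}.

\begin{theorem}\label{thm:odd}
For odd $N\ge3$, the collection $\sys^N$ is OFS exactly when
\begin{enumerate}
\item[i)] $(A,B)$ is stabilizable,
\item[ii)] $(A,C)$ is detectable, and
\item[iii)] for some real $K$ and some $s\in\CC$, the equation
\begin{equation}\label{eq:lyap}
A_s^*P+PA_s+C^TC+C^TK^TKC=0
\end{equation}
has a Hermitian positive-semidefinite solution $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Sufficiency) Let $A_sv=\mu v$ with $v\ne0$, and suppose that $\re\mu\ge0$.
Multiplying \eqref{eq:lyap} by $v^*$ on the left and by $v$ on the right gives
\[
2(\re\mu)\,v^*Pv+\|Cv\|^2+\|KCv\|^2=0.
\]
No term is negative, so $Cv=0$. Then $Av=A_sv=\mu v$, contrary to ii). Thus $A_s$
is Hurwitz and Theorem~\ref{thm:parity} applies.

(Necessity) Theorem~\ref{thm:parity} provides $K$ and $s$ with $A_s$ Hurwitz. If
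$Cv=0$ then $Av=A_sv$, and if $v^*B=0$ then $v^*A=v^*A_s$. The Hautus test
therefore gives i) and ii). For iii), take
\[
P=\int_0^\infty e^{A_s^*t}\,(C^TC+C^TK^TKC)\,e^{A_st}\,dt .
\]
The integrand is Hermitian positive-semidefinite and decays exponentially.
Integrating its derivative over $[0,\infty)$ gives \eqref{eq:lyap}.
\end{proof}

This completes the proof of the characterization. Condition i) played no part in
sufficiency, so it follows from ii) and iii).

\section{Synchronization criterion}\label{sec:crit}

The converse of Lemma~\ref{lem:mode} was not needed above, but it is the tool for
testing a prescribed network. It too follows from one eigenvector. We use the
familiar argument that commuting maps share an eigenvector
\cite[Section 1.3]{horn}. Applying commutativity to left and right multiplications
is an idea borrowed from the theory of Sylvester's equation \cite{bhatia}.

\begin{theorem}\label{thm:crit}
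For any $N\ge2$, real gain $K$ and graph $\gr$, the network $(\sys^N,K,\gr)$
synchronizes exactly when $A_s$ is Hurwitz for every $s\in\spec{M}$.
\end{theorem}

\begin{proof}
(Necessity) This is Lemma~\ref{lem:mode}.

(Sufficiency) On the space of linear maps $E:W\to\CC^n$ define
\[
T(E):=AE-BKCEM .
\]
By \eqref{eq:X}, the restriction of $X(t)$ to $W$ solves $\dot E=T(E)$, so it is
enough to show that $T$ is Hurwitz. Let $\mu\in\spec{T}$. Since $T(EM)=T(E)M$, the
map $E\mapsto EM$ preserves the $\mu$-eigenspace of $T$ and has an eigenvector in
it. Thus, for some $E\ne0$ and $s\in\CC$,
\[
EM=sE,\qquad \mu E=T(E)=A_sE .
\]
The first equation shows that $M-sI$ is singular, so $A_s$ is Hurwitz. The second
shows that $\mu\in\spec{A_s}$. Hence $\re\mu<0$.
\end{proof}

The next example shows that the proof of Theorem~\ref{thm:parity} does not contain
this converse in disguise: it remains valid in a setting where the converse is
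false.

\begin{example}[Time-varying systems]
Let $A,B,C$ depend continuously on $t\ge0$, with the gain and the weights still
constant. Read ``$A_s$ is Hurwitz'' as ``every solution of $\dot z=A_s(t)z$ tends
to zero''. Lemma~\ref{lem:mode} and Theorem~\ref{thm:parity} hold with the same
proofs, the transition matrix taking the place of $e^{A_st}$.

Now take $n=1$, $A(t)=t/(1+t)$, $B=C=K=1$ and $N=3$, with
$\sigma_{1,2}=\sigma_{2,3}=1$ and all other weights zero. The only eigenvalue of
$M$ is $1$, and the solutions $z(0)/(1+t)$ of $\dot z=A_1(t)z$ tend to zero. Yet
\[
x_1=1,\qquad x_2=\frac1{1+t},\qquad x_3=0
\]
solves the network equations, so the network does not synchronize.
\end{example}

\section{Conclusions}

The Xia--Scardovi characterization of output-feedback synchronizability follows
from one eigenvector of the interconnection matrix, one explicit graph and the
classical Lyapunov identity. The proof also gives the parity condition a concrete
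meaning. With $N$ odd, the followers of a leader can be paired, and each pair
implements a complex gain. With $N$ even, every graph has a real mode of
disagreement, which only a real gain can act on. Once $K$ and $s$ are known,
\eqref{eq:weights} yields a synchronizing signed graph for odd $N$ in which each
system has at most two neighbors. How to find the gain is a separate question,
which is not treated here.

\end{document}
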